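\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{What Does Second-Order Selection Buy? Sharp Complexity of SWAP-2o and Applications to SVM Training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SWAP-2o variant of the Frank-Wolfe (FW) method picks its ascent vertex from the gradient alone, and its descent vertex using curvature. LIBSVM uses the same rule. The rule is a compromise between a first-order choice and a search over all pairs of vertices, but the available rates show no advantage over the first-order choice.

In this paper, we determine what the compromise gains and what it loses on quadratic problems. We consider simplices that satisfy the maximum angle condition of finite element theory and whose vertices fall into $q$ groups, each with its own length scale. We prove that the worst-case number of iterations for accuracy $\eps$ is $\Theta(\log^q(1/\eps))$, uniformly in the scales. On the same class, the first-order methods need $\Omega(1/\eps)$ iterations and the full search needs $O(\log(1/\eps))$. When $q$ grows, fixing the ascent vertex can cost a factor exponential in the number of variables.

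The upper bound allows box constraints, arbitrary ties and clipped steps. For SVM training, it gives a logarithmic dependence on the weight of the bias term, and a bound for the exponential kernel that does not depend on the position of the examples.
\end{abstract}

\section{Introduction}
We study the choice of search directions for the problem
\begin{equation}\label{eq:P}
\max_{\alpha\in F}\; g(\alpha)=c^T\alpha-\tfrac12\|Z\alpha\|^2,\qquad
F=\Big\{\alpha\in\mathbb R^m:\sum\nolimits_i\alpha_i=\kappa,\ l\le\alpha\le u\Big\}.
\end{equation}
Here $m\ge2$, the set $F$ is nonempty and bounded, and the columns $z_1,\dots,z_m$ of $Z$ are affinely independent. Our main case is the unit simplex: $\kappa=1$, $l=0$, $u=+\infty$. There, a translation of the points removes $c$ and turns (\ref{eq:P}) into a minimum norm problem.

\paragraph{Selection Rules and Focus of this Paper}
Allende, Frandi, \~Nanculef and Sartori \cite{swap} combine FW steps \cite{fw} with SWAP steps, which move weight from a descent vertex $j$ to an ascent vertex $i$. Their SWAP method takes the two extreme coordinates of the gradient, as does the MDM algorithm \cite{mdm}. They also consider the pair with the best second-order gain, but reject it because too many pairs must be examined. Their SWAP-2o method keeps the first-order $i$ and optimizes over $j$ only, following Fan, Chen and Lin \cite{fcl}.

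We ask which of its two neighbors this intermediate rule resembles. Can it have a better order of complexity than the first-order rule? Is it essentially as good as the full search, as experiments in \cite{fcl} suggest? It turns out to have an order of complexity of its own.

\paragraph{Applications to SVM Learning}
The $L_2$-SVM of \cite{swap} is an instance of (\ref{eq:P}) on the simplex. The usual $C$-SVM dual is an instance with box constraints, once each variable is multiplied by its label.

Linear convergence of second-order selection is discussed in \cite{fcl,ls,swap}, with guarantees of the same kind as for first-order selection. Global linear rates for away and pairwise steps are expressed through the pyramidal width or facial distance \cite{ljj,pr}, or through a ratio of extreme curvatures \cite{ramesh}. These condition numbers are at least of order $A^2$, where $A$ is the ratio of the longest to the shortest distance between the points $z_i$. They therefore blow up when two examples nearly coincide, and only bounds of order $1/\eps$ remain. We are not aware of a rate for the second-order rule that avoids this.

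\paragraph{Contributions}
We replace the factor $A^2$ by $\log^{q-1}A$, and prove that this exponent is exact. The number of groups $q$, an angle constant $\gamma$ and a uniformity constant $\Lambda$ are defined in Section 2.2. One can always take $q=m-1$ and $\Lambda=2$, but $q$ can be much smaller than $m$.

Fix $q\ge2$, $m\ge q+2$, $0<\gamma\le(2m)^{-1/2}$ and $\Lambda\ge3$. Consider all problems on the simplex with at most $m$ points, at most $q$ groups, angle constant at least $\gamma$, and diameter and initial error at most $1$. We obtain the following worst-case iteration counts.
\begin{center}
\begin{tabular}{|l|l|l|}\hline
FW, away-step FW (MFW), MDM, SWAP & $\Omega(1/\eps)$ & Proposition \ref{prop:first}\\
SWAP-2o and the LIBSVM rule & $\Theta(\log^q(1/\eps))$ & Propositions \ref{prop:upper}, \ref{prop:lower}\\
Search over all pairs & $O(\log(1/\eps))$ & Proposition \ref{prop:full}\\\hline
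\end{tabular}
\end{center}
For fixed $q$, the upper bound is polynomial in $m$, $\Lambda$ and $1/\gamma$. For growing $q$, we give instances on which SWAP-2o needs $\Omega(2^m)$ iterations per digit of accuracy, while the full search needs $O(m)$.

We analyze SWAP-2o with the closed-form gains that \cite[Section 3.3]{swap} gives for quadratic objectives. The generic pseudocode of \cite{swap} restricts the line-searches to $[0,1]$ before comparing the gains. This detail matters: it brings the complexity back to $\Omega(1/\eps)$ (Proposition \ref{prop:cap}).

\paragraph{Organization}
Section 2 defines the methods and the geometric parameters. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 treats SVMs, Section 6 discusses related techniques, and Section 7 concludes. Three technical proofs are in the Appendix.

\paragraph{Notation}
We write $\alpha^*$ for the solution, $x_k=Z\alpha_k$, and $h_k=g(\alpha^*)-g(\alpha_k)$. We put $d_{ij}=\|z_i-z_j\|$, $D=\max d_{ij}$ and $A=D/\min_{i\ne j}d_{ij}$. Half the $\ell_1$-diameter of $F$ is denoted by $M$, so $M=1$ on the simplex. The canonical basis vectors are $e_i$.

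\section{Frank-Wolfe Methods with SWAP Steps}

\subsection{Three Ways to Select a Pair}
A pair $(j,i)$ of distinct indices is \emph{feasible at $k$} if $\alpha_{k,j}>l_j$ and $\alpha_{k,i}<u_i$. Its \emph{slope} is
\[
s_k(j,i)=\frac{\nabla g(\alpha_k)_i-\nabla g(\alpha_k)_j}{d_{ij}} .
\]
Since $\nabla g(\alpha_k)_i=c_i-z_i^Tx_k$, we have
\begin{equation}\label{eq:lip}
|s_k(j,i)-s_t(j,i)|\le\|x_k-x_t\|,
\end{equation}
however short the edge is. The SWAP step for a feasible pair of slope $s>0$ is
\[
\alpha_{k+1}=\alpha_k+\lambda(e_i-e_j),\qquad
\lambda=\min\{s/d_{ij},\ \alpha_{k,j}-l_j,\ u_i-\alpha_{k,i}\}.
\]
Without clipping, it moves $x_k$ by a distance $s$ and gains $s^2/2$.

Let $i_k$ maximize $\nabla g(\alpha_k)_i$ subject to $\alpha_{k,i}<u_i$.
\begin{itemize}
\item The \emph{first-order rule} pairs $i_k$ with the index $j$ of smallest gradient such that $\alpha_{k,j}>l_j$.
\item The \emph{second-order rule} takes the feasible pair $(j_k,i_k)$ of largest slope among those ending at $i_k$. We denote this slope by $\sigma_k$.
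\item The \emph{full search} takes a feasible pair of largest slope among all pairs.
\end{itemize}
By the \emph{LIBSVM rule} we mean the method that always makes the SWAP step for $(j_k,i_k)$, without shrinking \cite{fcl}.

On the simplex, \emph{SWAP-2o} also computes
$\sigma_k^{\rm fw}=\nabla g(\alpha_k)^T(e_{i_k}-\alpha_k)/\|z_{i_k}-x_k\|$.
It compares the predicted gains $\sigma_k^2/2$ and $(\sigma^{\rm fw}_k)^2/2$. It then makes either the SWAP step or the FW step, which is an exact line-search on the segment from $\alpha_k$ to $e_{i_k}$.

Ties are broken arbitrarily. Iterations are made only at non-optimal points, so $\sigma_k>0$ and every step has positive length. Both second-order methods have the following properties.
\begin{itemize}
\item[S1.] Only coordinate $i_k$ can increase. A coordinate at its upper bound can decrease only if it is $j_k$.
\item[S2.] $g(\alpha_{k+1})-g(\alpha_k)\ge\frac12\|x_{k+1}-x_k\|^2$.
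\item[S3.] Either $\|x_{k+1}-x_k\|\ge\sigma_k$, or $(j_k,i_k)$ is not feasible at $k+1$.
\end{itemize}
For S1, recall that $u=+\infty$ whenever FW steps are used. For S2, a step of length $\ell$ along a direction of slope $s\ge\ell$ gains $s\ell-\ell^2/2$. For S3, an FW step either has length $\sigma^{\rm fw}_k\ge\sigma_k$ or ends at $e_{i_k}$.

\subsection{Angles and Scales}
\begin{definition}
Let $E$ be the span of the edges $z_i-z_j$. The \emph{angle constant} is
\[
\gamma=\min_{w\in E,\ \|w\|=1}\ \max_{i\ne j}\ \frac{w^T(z_i-z_j)}{d_{ij}}\ \in(0,1].
\]
\end{definition}
For a triangle, $\gamma$ is the cosine of half the largest angle. In general, a lower bound on $\gamma$ is a version of Jamet's condition \cite{jamet}, which extends the \emph{maximum} angle condition to simplices; see \cite{kkv}. It allows arbitrarily thin needles. A lower bound on the pyramidal width divided by $D$ excludes needles, like a \emph{minimum} angle condition.

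\begin{definition}
A partition of the indices into \emph{groups} is \emph{$\Lambda$-uniform}, where $\Lambda\ge1$, if $d_{i'j}\le\Lambda d_{ij}$ whenever $i$ and $i'$ are in the same group and $j\ne i$.
\end{definition}
It suffices that the diameter of each group be at most $\Lambda-1$ times the distance from any of its members to the nearest other point. For example, all points at distance $\Omega(D)$ from every other point can share one group. A closest pair together with singletons always gives a $2$-uniform partition into $m-1$ groups.

\section{Convergence Analysis of the SWAP-2o Method}
Fix a $\Lambda$-uniform partition into $q$ groups and put
\[
R=11\Lambda m^4/\gamma .
\]
Except in Proposition \ref{prop:full}, the iterates come from SWAP-2o on the simplex or from the LIBSVM rule on any $F$.

The difficulty is that a steep but short edge is invisible until one of its endpoints has the largest gradient. We show that, while some groups are ignored, the method converges geometrically on the others. The slopes it uses then become so small that an ignored group must come up.

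\subsection{Slopes and Clipped Steps}
\begin{lemma}\label{lem:geo}
Let $\beta\in F$ and $\theta\ge0$. Suppose that $s_k(j,i)\le\theta$ whenever $\beta_j<\alpha_{k,j}$ and $\beta_i>\alpha_{k,i}$. Then $g(\beta)-g(\alpha_k)\le\theta^2/(2\gamma^2)$. If also $g(\beta)\ge g(\alpha_k)$, then $\|Z\beta-x_k\|\le2\theta/\gamma$.
\end{lemma}
\begin{proof}
Assume $\nu=\beta-\alpha_k\ne0$, and define
\[
\varphi_i=\min_{j:\,\nu_j<0}\big(\nabla g(\alpha_k)_j+\theta d_{ij}\big).
\]
Then $|\varphi_i-\varphi_j|\le\theta d_{ij}$ for all $i,j$. Moreover, $\varphi_i\le\nabla g(\alpha_k)_i$ where $\nu_i<0$, and $\varphi_i\ge\nabla g(\alpha_k)_i$ where $\nu_i>0$. By affine independence, $\varphi_i=w^Tz_i+\mathrm{const}$ for some $w\in E$. The definition of $\gamma$ gives $\|w\|\le\theta/\gamma$. Hence
\[
g(\beta)-g(\alpha_k)\le\varphi^T\nu-\tfrac12\|Z\nu\|^2\le(\theta/\gamma)\|Z\nu\|-\tfrac12\|Z\nu\|^2,
\]
which gives both claims.
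\end{proof}

Every feasible pair satisfies $\nabla g(\alpha_k)_i-\nabla g(\alpha_k)_j\le D\sigma_k$. Concavity therefore gives $h_k\le MD\sigma_k$, and Lemma \ref{lem:geo} applies with $\beta=\alpha^*$ and $\theta=A\sigma_k$. Thus
\begin{equation}\label{eq:floor}
\sigma_k\ge\max\big\{h_k/(MD),\ \gamma\sqrt{2h_k}/A\big\}.
\end{equation}

The next lemma says that a step cannot make feasible a pair steeper than the one it selected.

\begin{lemma}\label{lem:new}
Suppose that $(j,i)$ is feasible at $k+1$ but not at $k$. Then $s_k(j,i)\le\sigma_k$. If $s_k(j,i)>0$, then moreover $i=j_k$, and $(j,i_k)$ is feasible at $k$.
\end{lemma}
\begin{proof}
By S1, either $\alpha_{k,i}<u_i$ or $i=j_k$. In both cases $\nabla g(\alpha_k)_i\le\nabla g(\alpha_k)_{i_k}$. So if $j=i_k$, then $s_k(j,i)\le0$.

If $j\ne i_k$, then $\alpha_{k,j}\ge\alpha_{k+1,j}>l_j$. Thus $(j,i_k)$ is feasible at $k$. Since $(j,i)$ is not, we have $\alpha_{k,i}=u_i$, and so $i=j_k$. The choice of $j_k$ and the triangle inequality give
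\[
\nabla g(\alpha_k)_i-\nabla g(\alpha_k)_j\le\sigma_kd_{i_kj}-\sigma_kd_{i_ki}\le\sigma_kd_{ij}.\qedhere
\]
\end{proof}

A \emph{window} $[a,b)$ is the finite set of iterations $a,\dots,b-1$. Its \emph{diameter} is that of $\{x_a,\dots,x_b\}$. The following lemma, proved in the Appendix, controls clipping.

\begin{lemma}\label{lem:steep}
In a window of diameter $\Delta$, fewer than $m^2$ iterations have $\sigma_k>m^2\Delta$.
\end{lemma}

\subsection{Analysis of the Rate of Convergence}
Iteration $k$ \emph{visits} the group of $i_k$. Suppose that a window visits exactly $p\ge1$ groups. Starting from its left end, cut it into shortest possible segments that visit all $p$ groups. Call these segments \emph{rounds}. A round without its last iteration visits $p-1$ groups, and the remainder after the last round visits at most $p-1$. Finally, collect the rounds from the left into \emph{epochs} of $m^2$ rounds each.

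\begin{lemma}\label{lem:key}
Let $[a',b')$ be an epoch of the window $[a,b)$, and let $\Delta$ be the diameter of this epoch. There is $t\in(a',b']$ such that
\[
g(\alpha_b)-g(\alpha_t)\le2(\Lambda m^2\Delta/\gamma)^2,\qquad
\|x_b-x_t\|\le4\Lambda m^2\Delta/\gamma .
\]
If the window visits all $q$ groups, the first inequality also holds with $\alpha^*$ in place of $\alpha_b$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:steep}, the epoch has a round $[t',t)$ throughout which $\sigma_k\le m^2\Delta$. Take $j,i$ with $\alpha_{b,j}<\alpha_{t,j}$ and $\alpha_{b,i}>\alpha_{t,i}$. The pair $(j,i)$ is feasible at $t$. By S1, the window visits the group of $i$. Hence so does some iteration $\tau\in[t',t)$.

If $(j,i)$ is feasible at $\tau$, then
\[
\nabla g(\alpha_\tau)_i-\nabla g(\alpha_\tau)_j
\le\nabla g(\alpha_\tau)_{i_\tau}-\nabla g(\alpha_\tau)_j
\le\sigma_\tau d_{i_\tau j}\le\Lambda\sigma_\tau d_{ij}.
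\]
Otherwise the pair becomes feasible at some iteration $k\in[\tau,t)$, and Lemma \ref{lem:new} gives $s_k(j,i)\le\sigma_k$. In both cases its slope is at most $\Lambda m^2\Delta$ at some time in the round. By (\ref{eq:lip}), $s_t(j,i)\le2\Lambda m^2\Delta$. Now apply Lemma \ref{lem:geo} with $\beta=\alpha_b$.

If all groups are visited, the appeal to S1 is unnecessary, and we may take $\beta=\alpha^*$.
\end{proof}

To use this lemma we must bound $\Delta$ in terms of the gain. Adding up step lengths would introduce the length of the epoch, which we do not yet control. The next bound does not depend on that length.

\begin{lemma}\label{lem:diam}
If a window visits at most $p$ groups and each of its steps has length at most $\ell$, then its diameter is at most $(R^p-1)\ell$.
\end{lemma}
\begin{proof}
For $p=0$ the window is empty. Assume the claim for $p-1$, and let $[a,b)$ visit exactly $p$ groups. Each round, and the remainder, has diameter at most $R^{p-1}\ell$. Put $\Delta_0=m^2R^{p-1}\ell$. If there is no complete epoch, the diameter is at most $\Delta_0$.

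Otherwise the first epoch $[a,b')$ has diameter at most $\Delta_0$. For $b'\le k\le b$ it is also the first epoch of $[a,k)$. Lemma \ref{lem:key} gives
\[
\|x_k-x_a\|\le\Delta_0+4\Lambda m^2\Delta_0/\gamma\le5\Lambda m^2\Delta_0/\gamma .
\]
In either case the diameter is at most $10\Lambda m^2\Delta_0/\gamma=\frac{10}{11}R^p\ell\le(R^p-1)\ell$.
\end{proof}

\subsection{Iteration Complexity Bounds}
\begin{proposition}\label{prop:upper}
Let $h>0$, and put $\Gamma=\min\{A/\gamma,\ 2MD/\sqrt h\}$ and $L=\ln(3+\Gamma)$. At most $R^{3q^2}L^{q-1}$ iterations satisfy $h/2<h_k\le h$. Consequently, from any feasible start and for $0<\eps<h_0$, we have $h_k\le\eps$ after at most
\begin{equation}\label{eq:main}
R^{3q^2}\,\ln^{q-1}\!\Big(3+\min\Big\{\frac A\gamma,\frac{2MD}{\sqrt\eps}\Big\}\Big)\,\Big\lceil\log_2\frac{h_0}{\eps}\Big\rceil
\end{equation}
iterations.
\end{proposition}
\begin{proof}
The iterations with $h/2<h_k\le h$ are consecutive. By (\ref{eq:floor}), they satisfy $\sigma_k^2\ge h/\Gamma^2$. Let $T_p$ be the supremum of the lengths of windows of such iterations that visit at most $p$ groups. Thus $T_0=0$.

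Take such a window $[a,b)$ that visits exactly $p$ groups and has $N$ complete epochs. It has fewer than $(N+1)m^2$ rounds, so
\begin{equation}\label{eq:rec}
b-a+1\le(N+1)\,m^2\,(T_{p-1}+1).
\end{equation}
Let $H_n$ be $g(\alpha_b)$ minus the objective value after $n$ epochs. Let $G_n=H_{n-1}-H_n$ be the gain of epoch $n$. By S2, the steps of this epoch have length at most $\sqrt{2G_n}$. Applying Lemma \ref{lem:diam} to each of its rounds without the last iteration, we bound its diameter by
\[
\Delta_n\le m^2R^{p-1}\sqrt{2G_n}.
\]
Lemma \ref{lem:key} now gives $H_n\le\frac4{121}R^{2p}G_n$. Hence $H_{n-1}\le R^{2p}G_n$, that is,
\begin{equation}\label{eq:contract}
H_n\le(1-R^{-2p})H_{n-1}.
\end{equation}

On the other hand, by Lemma \ref{lem:steep} epoch $n$ contains an iteration with $\sigma_k\le m^2\Delta_n\le R^p\sqrt{G_n}$. If $N\ge1$, it follows from $H_0\le h$ that
\[
h\,\Gamma^{-2}R^{-2p}\le G_N\le H_{N-1}\le h\exp\big(-(N-1)R^{-2p}\big).
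\]
Since $\ln(R^p\Gamma)\le R^pL$, we get $N\le1+2R^{3p}L$. Then (\ref{eq:rec}) yields
\[
T_p+1\le R^{3p+1}L\,(T_{p-1}+1).
\]

For $p=q$ we can save the factor $L$. By the last part of Lemma \ref{lem:key}, inequality (\ref{eq:contract}) also holds when $H_n$ is the true error after $n$ epochs. The last epoch starts with error above $h/2$, so $N\le1+R^{2q}$. Thus $T_q+1\le R^{2q+1}(T_{q-1}+1)$.

Multiplying these inequalities gives $T_q\le R^{3q(q+1)/2}L^{q-1}\le R^{3q^2}L^{q-1}$. Summing over $h=h_0,h_0/2,\dots$ with $h>\eps$ gives (\ref{eq:main}).
\end{proof}

\begin{remark}
The stopping test of \cite{swap} uses the primal-dual gap. On the simplex this gap lies between $h_k$ and $\max\{2h_k,D\sqrt{2h_k}\}$, because an FW step cannot gain more than $h_k$. The orders in the table of Section 1 therefore hold for that test too.
\end{remark}

For comparison, the full search does not depend on the scales at all.

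\begin{proposition}\label{prop:full}
On the simplex, SWAP steps chosen by the full search satisfy $h_{k+m^2}\le h_k/(1+\gamma^2)$.
\end{proposition}
\begin{proof}
Let $\sigma$ be the least slope used in the window $[k,k+m^2)$, and let $\Delta$ be its diameter. Suppose $\sigma>\Delta$. Then every step is clipped and empties its descent vertex. Rank the indices from $1$ to $m$ by decreasing $\nabla g(\alpha_k)_i$. By (\ref{eq:lip}), every step moves weight to a smaller rank. So the sum of the ranks in the support decreases $m^2$ times, which is impossible.

The steps thus have total length at least $\sigma$. A step of length $\ell$ gains at least $\sigma\ell/2$, so the total gain is at least $\sigma^2/2$. By Lemma \ref{lem:geo}, this is at least $\gamma^2h_{k+m^2}$.
\end{proof}

\section{Lower Bounds}

\subsection{The Cost of Fixing the Ascent Vertex}
\begin{proposition}\label{prop:lower}
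For all integers $q\ge2$ and $r\ge1$ there is a problem on the simplex with $m=q+2$ points, a $3$-uniform partition into $q$ groups, and
\[
\gamma\ge(2m)^{-1/2},\qquad D\le1,\qquad A\le2^{6rq},
\]
with the following property. Started at a certain vertex, SWAP-2o and the LIBSVM rule satisfy
\[
\frac{2^{-12rq}}{48m}\le h_0\le1,\qquad
h_k\ge\frac{h_0}{48m}\,256^{-k/r^{q-1}}\quad\text{for all }k .
\]
From the same vertex, the full search satisfies $h_k\le(1-\frac1{2m})^kh_0$.
\end{proposition}
\begin{proof}
\emph{The instance.} Put $n=q+1$ and $\rho=4\cdot16^r$. Let $G$ be the $n\times n$ tridiagonal matrix with $1$ on the diagonal and $-1/4$ next to it. Its eigenvalues lie in $[1/2,3/2]$. Let $v_1,\dots,v_n$ be unit vectors with Gram matrix $G$. Set
\[
\delta_1=\tfrac12,\qquad \delta_i=\tfrac12\rho^{2-i}\quad(2\le i\le n),\qquad \tau=\delta_n/(4n).
\]
Index the points from $0$. Take $z_0=0$ and $c_0=0$, and take $z_i=\delta_iv_i$ and $c_i=\tau\delta_i$ for $i\ge1$. Start at $e_0$.

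For $w\in E$ we have $\sum_i(w^Tv_i)^2\ge\|w\|^2/2$, so $\gamma\ge(2n)^{-1/2}$. Also $d_{0i}=\delta_i$, and $\max(\delta_i,\delta_j)\le d_{ij}\le\delta_i+\delta_j$ for distinct $i,j\ge1$. Hence $D\le1$ and $A\le1/\delta_n\le2^{6rq}$. The groups $\{1,2\}$ and $\{0,n\}$, together with singletons, form a $3$-uniform partition into $q$ groups.

\emph{The iterates.} For $i\ge1$ write $\xi_i=\delta_i\alpha_i$, and put $s=\tau\one-G\xi$. Then $\nabla g_0=0$ and $\nabla g_i=\delta_is_i$. If $\xi\ge0$ and $s\ge0$, a largest coordinate of $\xi$ satisfies $\xi_i/2\le(G\xi)_i\le\tau$. Such a $\xi$ therefore gives a feasible point with weight at least $1/2$ on vertex $0$. This applies to $\xi=\tau G^{-1}\one\ge0$, where $s=0$. That point is the solution, and the error at any point is
\begin{equation}\label{eq:energy}
h=\tfrac12s^TG^{-1}s\in\big[\tfrac13\|s\|^2,\ \|s\|^2\big].
\end{equation}
Initially $s=\tau\one$, which gives the bounds on $h_0$.

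Suppose that $s\ge0$ and $s_i>0$. For any $\beta$ in the simplex with $\beta_i=0$,
\[
\nabla g^T(e_i-\beta)\le\delta_is_i,\qquad
\|z_i-Z\beta\|^2\ge\delta_i^2+\|Z\beta\|^2 .
\]
So $e_i-e_0$ is the unique steepest direction of the form $e_i-\beta$. All SWAP and FW directions towards $i$ are positive multiples of directions of this form. The method therefore moves along $e_i-e_0$.

The unclipped step is a \emph{push at $i$} of \emph{size} $s_i$: it adds $s_i/4$ to the neighboring entries of $s$ and sets $s_i$ to zero. It preserves $\xi,s\ge0$, so it is feasible. Thus every iteration is a push at an index that maximizes $\delta_is_i$.

The full search instead pushes at an index that maximizes $s_i$. By (\ref{eq:energy}) it gains at least $h/(2n)$, which proves the last claim.

\emph{Sizes of the pushes.} For each $i$, no push increases $\sum_j2^{-|i-j|}s_j$. Hence every push has size at most $3\tau$.

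Just after a push of size $t$ at $i\ge2$, we have $s_{i-1}\ge t/4$. The initial state has this property with $t=4\tau$. We therefore treat the start as a fictitious push of size $4\tau$ at each $i\ge2$. We use two facts.
\begin{itemize}
\item[(a)] After a push of size $t$ at $i\ge2$, we have $\max(s_{i-1},s_i)\ge t/16$ until the next push at $i$. That push has size at least $t/16$.
\item[(b)] Let two successive pushes at $i\ge3$ have sizes $t$ and $t'$, with $f$ pushes at $i-1$ between them. Then $t'\ge16^{r-f}t$.
\end{itemize}
For (a), note that an entry of $s$ decreases only when it is pushed. So $s_{i-1}\ge t/4$ until $i-1$ is pushed, and $s_i\ge t/16$ from then until $i$ is pushed. If $i$ is pushed first, then $\delta_is_i\ge\delta_{i-1}s_{i-1}$ gives $s_i\ge t/4$.

For (b), we claim that $\max(s_{i-2},s_{i-1})\ge16^{-f}t/4$ just before the second push. This is clear if $f=0$. Otherwise the first of the $f$ pushes has size at least $t/4$, and we apply (a) at $i-1$ repeatedly. Both $\delta_{i-2}$ and $\delta_{i-1}$ are at least $\rho\delta_i$. The selection of $i$ thus forces $t'\ge\rho\,16^{-f}t/4=16^{r-f}t$.

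\emph{Counting.} Let $N_i$ be the number of real pushes at $i$ in the first $k$ iterations. For $i\ge3$, multiply (b) over these pushes, starting from the fictitious one. No size exceeds $4\tau$, so $N_{i-1}\ge rN_i$. Therefore $k\ge N_2\ge r^{q-1}N_n$. By (a), after $k$ iterations
\[
\max(s_{n-1},s_n)\ge4\tau\,16^{-N_n-1}.
\]
Now (\ref{eq:energy}) gives $h_k\ge\tau^2\,256^{-N_n}/48$, while $h_0\le n\tau^2$.
\end{proof}

Fix $q$ and take $r=\lfloor\log_2(1/\eps)/(24q)\rfloor$ for small $\eps$. Then $h_0\ge\sqrt\eps/(48m)$, and $h_k\le\eps$ requires
\[
k\ge r^{q-1}\log_{256}\frac{\eps^{-1/2}}{(48m)^2}=\Omega\big(\log^q(1/\eps)\big).
\]
Fixing $r$ and letting $\eps\to0$ shows in the same way that the power $\log^{q-1}A$ in (\ref{eq:main}) cannot be lowered.

Alternatively, take $r=2$ and let $q$ grow. The entries of $Z^TZ$ and $c$ then have $O(m)$ bits, and SWAP-2o needs $\Omega(2^m)$ iterations per digit in the long run. The full search needs $O(m)$, so it is exponentially faster even after paying for all pairs.

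\begin{remark}
The angle condition cannot be dropped. Repeat the construction with $n=2$, $v_1^Tv_2=\eta-1$ and $\tau=\eta/8$, for small $\eta>0$. Now $\xi_i\le\tau/\eta$, so again no step is clipped. The pushes alternate, and
\[
h_k\ge(s_1+s_2)^2/(4\eta)\ge\eta(1-\eta)^{2k}/256 .
\]
Hence flat triangles with $A\le2$ can require $\Omega(1/\eps)$ iterations.
\end{remark}

\subsection{First-Order Selection}
Let $i^*$ and $j^*$ be the first-order ascent and descent indices. Each iteration of FW, MFW \cite{gm}, MDM and SWAP makes an exact line-search along one of
\begin{equation}\label{eq:dirs}
e_{i^*}-\alpha_k,\qquad\alpha_k-e_{j^*},\qquad e_{i^*}-e_{j^*}.
\end{equation}

\begin{proposition}\label{prop:first}
Let $y=(1,1,-1,-1)^T$ and $0<\eta\le10^{-6}$. Consider the problem on the simplex with $c=0$ and $Z^TZ=yy^T+\eta I$. It has $\gamma\ge1/2$, $D\le3$, and a $1$-uniform partition into two groups. There is a start with $h_0\le\eta/30$ from which every sequence of exact line-searches along the directions (\ref{eq:dirs}) satisfies
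\[
h_k\ge\eta/50\qquad\text{for all }k\le1/(2000\eta).
\]
\end{proposition}
\begin{proof}
The groups are $\{1,2\}$ and $\{3,4\}$. The edges $z_1-z_2$ and $z_3-z_4$, together with the average $(z_1+z_2-z_3-z_4)/2$ of the long edges, form an orthogonal basis of $E$. This average has length $\sqrt{4+\eta}$, and each long edge has length $\sqrt{4+2\eta}$. Hence $\gamma\ge0.99/\sqrt3>1/2$.

Put $\bar\alpha=(3,1,3,1)^T/8$ and $\mu=y^T\alpha/\eta$, so that $\nabla g(\alpha)_i=-\eta(y_i\mu+\alpha_i)$. Start at $\bar\alpha+\frac\eta4(e_1-e_3)$, where $\mu=1/2$. We prove by induction, for $k\le1/(2000\eta)$, that
\[
\|\alpha_k-\bar\alpha\|_\infty\le\eta/4+16\eta k\le0.01,\qquad 0.01<|\mu_k|\le1 .
\]
These inequalities force $(i^*,j^*)$ to be $(4,1)$ or $(2,3)$. Each direction $d$ in (\ref{eq:dirs}) then has $|y^Td|\ge1/2$, $\|d\|_1\le2$ and $\|d\|_\infty\le1$. Since $\|\nabla g\|_\infty\le2\eta$, the optimal step-size is at most $16\eta$. The step is not clipped, the first inequality persists, and the new point $\alpha'$ has $|\mu'|\le33$.

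It remains to use $\nabla g(\alpha')^Td=0$. After a SWAP step, this gives
\[
|\mu'|=|\alpha'_{j^*}-\alpha'_{i^*}|/2\in[0.11,0.14].
\]
After a step towards or away from a vertex $p$, it gives
\[
y_p\mu'=\eta\mu'^2+\|\alpha'\|^2-\alpha'_p .
\]
As $\|\alpha'\|^2$ is within $0.02$ of $5/16$, the right side is within $0.032$ of $3/16$ or of $-1/16$. This completes the induction.

The solution is the uniform vector, so $h=\frac12\eta^2\mu^2+\frac\eta2(\|\alpha\|^2-\frac14)$. Both bounds on the error follow.
\end{proof}

Taking $\eta=100\eps$, and rescaling to $D\le1$, gives the first row of the table.

\subsection{Restricting the Line-Search before the Comparison}
\begin{proposition}\label{prop:cap}
Modify SWAP-2o so that it compares the gains of the two line-searches over $\lambda\in[0,1]$. For every sufficiently small $\eps$ there are a problem and a start with $m=5$, $\gamma\ge1/2$, $D\le3$ and $h_0\le1$ for which this method needs $\Omega(1/\eps)$ iterations.
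\end{proposition}
The proof is in the Appendix. A short steep edge wins the selection of $j_k$ and then loses the comparison with the FW step. It is never removed, and it hides every other SWAP direction. The closed-form gains should therefore be compared without truncation.

\section{Applications to SVM Training}
Let $a_1,\dots,a_m$ be examples with labels $y_i=\pm1$, both of which occur, and let $\tilde K$ be their kernel matrix.

\paragraph{The Bias Term of the $L_2$-SVM}
The formulation in \cite{swap} has a simplex as feasible set because it regularizes the bias. It is the case $B=1$ of
\[
c=0,\qquad Z^TZ=yy^T\odot\tilde K+B\,yy^T+I/C ,
\]
where $\odot$ is the entrywise product. As $B\to\infty$, the middle term enforces the constraint $y^T\alpha=0$ of the SVM with a free bias.

\begin{proposition}
Suppose that $\tilde K_{ii}\le1$. SWAP-2o halves the error within $\mathrm{poly}(m,1+C)\log(2+B)$ iterations, from any start. FW, MFW, MDM and SWAP can need $\Omega(BC)$ iterations to do so, even for $m=4$.
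\end{proposition}
\begin{proof}
Write $z_i=(w_i,\sqrt B\,y_i)$. For $i\ne j$ we have
\[
\sqrt{2/C}\le\|w_i-w_j\|\le D_0:=\sqrt{4+2/C}.
\]
So the two label classes form a $\sqrt{2C+1}$-uniform partition, and $A^2\le2C+1+2BC$.

Let $w=Z\nu$, with $\one^T\nu=0$, be a unit vector attaining $\gamma$. Then $\|\nu\|_1\le\sqrt{mC}$ and $\sqrt B\,|y^T\nu|\le1$. In the identity $1=\sum_i\nu_iw^Tz_i$, compare each $z_i$ with a fixed point of its class. This gives
\[
1\le\gamma D_0\|\nu\|_1+\tfrac12\gamma\,(D_0+2\sqrt B)\,|y^T\nu|
\le\gamma\big(1+3\sqrt{m(C+1)}\big).
\]
Now apply Proposition \ref{prop:upper} with $q=2$.

For the lower bound, take two examples of opposite labels, each listed twice, and a kernel with $\tilde K_{ii}=1$. Up to scaling and an additive constant, the objective is that of Proposition \ref{prop:first} with $1/\eta\ge BC$.
\end{proof}

\paragraph{The Exponential Kernel}
For some kernels the angle condition holds automatically.

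\begin{proposition}\label{prop:exp}
Consider the $C$-SVM with $C\ge1$ and kernel $\exp(-\|a-a'\|_2/\omega)$, on $m$ distinct examples. Started at $0$, the LIBSVM rule reaches dual error $\eps\le1$ within
\[
c_m\ln^{m-1}(3+C/\eps)
\]
iterations. The constant $c_m$ depends only on $m$, and not on the examples, their dimension or $\omega$.
\end{proposition}
\begin{proof}
The Appendix shows that $\gamma$ is bounded below in terms of $m$ alone. Apply (\ref{eq:main}) with $q=m-1$, $\Lambda=2$, $D\le\sqrt2$, $M\le mC$ and $h_0\le mC$.
\end{proof}

\section{Relation to Coordinate Descent, Projection Methods and Other Results}
\paragraph{Coordinate Descent}
The first-order rule and the full search are the pairwise counterparts of the Gauss-Southwell and Gauss-Southwell-Lipschitz rules. Nutini et al.\ \cite{nutini} show that the latter benefits from unequal curvatures. Apart from its treatment of clipping, Proposition \ref{prop:full} is an estimate of that familiar kind. The second-order rule needs a different argument, since a single step guarantees only (\ref{eq:floor}).

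\paragraph{Products of Projections}
Induction on the number of distinct operators in a segment of an iteration goes back to Amemiya and And\^o \cite{aa}. Displacement bounds that do not depend on the length of a product of projections are proved in \cite{kkm,gt}. Lemma \ref{lem:diam} is an analogue of these. The cited results concern a fixed finite family of subspaces, whereas FW directions move with the iterate and our steps may be clipped. The additional ingredient here is (\ref{eq:floor}), which turns the induction into a bound on the time during which a group can be ignored.

\paragraph{Other Ingredients}
The function $\varphi$ in Lemma \ref{lem:geo} is the classical McShane-Whitney Lipschitz extension. Rinaldi and Zeffiro \cite{rz} handle chains of short steps by freezing the gradient in a modified algorithm. Lemma \ref{lem:steep} uses a nearly frozen gradient in the analysis only. The nested priorities in Proposition \ref{prop:lower} are in the spirit of Johnson's exponential example for shortest path algorithms \cite{johnson}.

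\section{Conclusions}
Second-order selection of one vertex weakens the geometric requirement for fast convergence from a minimum angle condition to a maximum angle condition. Choosing the other vertex by first-order information costs a factor $\log^{q-1}A$, and this cost is attained.

Our results concern quadratic objectives with affinely independent points, in exact arithmetic. The constant $R^{3q^2}$ is large, and we do not claim that it is sharp or that it predicts running times. The exponent of $\log(1/\eps)$ is exact in terms of $q$. In terms of $m$ alone, our bounds place it between $m-2$ and $m-1$.

\appendix
\section{Technical Results}

\subsection{Proof of Lemma \ref{lem:steep}}
Let the window be $[a,b)$. We may assume that it is nonempty, so that $\Delta>0$. By (\ref{eq:lip}), for each unordered pair the numbers $|s_k(j,i)|$, $a\le k\le b$, lie in a closed interval of length $\Delta$. There are fewer than $m^2-1$ such intervals. Choose $\theta\in[\Delta,m^2\Delta]$ outside all of them.

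For each ordered pair, $s_k(j,i)>\theta$ now holds for all $k\in[a,b]$ or for none. In the first case write $j\prec i$. By the triangle inequality, $\prec$ is transitive. Put
\[
J_k=\{j:\ (j,i)\text{ is feasible at }k\text{ for some }i\succ j\}.
\]
The choice of $i_k$ gives $i_k\notin J_k$.

We claim that $J_{k+1}\subseteq J_k$. Let $j\prec i$, with $(j,i)$ feasible at $k+1$. If it is feasible at $k$, then $j\in J_k$. Otherwise Lemma \ref{lem:new} shows that $i=j_k$, that $\sigma_k>\theta$, and that $(j,i_k)$ is feasible at $k$. Then $j\prec j_k\prec i_k$, and again $j\in J_k$.

Now suppose that the same pair $j\prec i$ is selected at two iterations $k<t$. The step at $k$ has length at most $\Delta<\sigma_k$. By S3, the pair is not feasible at $k+1$. It therefore becomes feasible at some iteration $\tau$ with $k<\tau<t$. Lemma \ref{lem:new} gives $i=j_\tau$ and $\sigma_\tau>\theta$. Hence $i_k=i\in J_\tau\subseteq J_k$, a contradiction.

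So at most $m(m-1)/2$ iterations have $\sigma_k>\theta$. \qed

\subsection{Proof of Proposition \ref{prop:cap}}
Let $\delta=\eps^2/4$. In $\mathbb R^4$ take
\[
z_1=e_1,\quad z_2=-e_1,\quad z_3=e_2,\quad z_4=z_1+\delta e_3,\quad z_5=z_2+\delta e_4,
\]
and $c=(0,0,0,-2\delta,-2\delta)^T$. The edges $z_3-z_1$, $z_3-z_2$, $z_4-z_1$ and $z_5-z_2$ are mutually orthogonal, so $\gamma\ge1/2$.

Let $p$ and $v$ be the first two coordinates of $Z\alpha$. The optimal value is $0$, and $h\ge(p^2+v^2)/2$. Start with weight $1/20$ on vertex $3$ and equal weights on the other four. For small $\eps$ we have $h_0\le1/200$, so $|p|\le1/10$ and $v\le1/10$ throughout.

Suppose that $v^2\ge2\eps$ and that all steps so far were FW steps with $\lambda<1$. Then all weights are positive. The ascent vertex $i$ is $1$ or $2$. The pair $(i+3,i)$ has slope at least $2$, and the other pairs ending at $i$ have slope below $1$. So $(i+3,i)$ is selected, and its gain over $\lambda\in[0,1]$ is at most $3\delta$.

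We have $-\alpha^T\nabla g=p^2+v^2+\zeta$, where $0\le\zeta\le3\delta\le v^2$. Initially $p=0$. After an FW step with $\lambda<1$, the line-search gives $|p|=p^2+v^2+\zeta$, so $|p|\le\frac{20}9v^2$. The FW gap $|p|+p^2+v^2+\zeta$ therefore lies in $[v^2,\,4.5v^2]$. Also $0.81\le\|z_i-Z\alpha\|^2\le2$.

Hence the FW step has $\lambda\le6v^2\le0.06$ and gains at least $v^4/4>3\delta$. It is chosen, and it replaces $v$ by $(1-\lambda)v$. This increases $1/v^2$ by at most $14$. Initially $1/v^2=400$, while $h\le\eps$ requires $1/v^2\ge1/(2\eps)$. The claim follows. \qed

\subsection{The Angle Constant of the Exponential Kernel}
After rescaling and an isometry, we may assume that $\omega=1$ and that the examples lie in $\mathbb R^n$, with $n\in\{m-1,m\}$ odd. The Fourier transform of $e^{-\|a\|}$ is a positive multiple of $(1+\|\xi\|^2)^{-(n+1)/2}$. So the kernel is strictly positive definite, and its reproducing kernel Hilbert space is the Sobolev space $H^{(n+1)/2}(\mathbb R^n)$, with an equivalent norm \cite[Chapter 10]{wendland}.

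Take a Euclidean minimum spanning tree of the examples. For a tree edge $\{i,j\}$, put $\ell=\min\{1,\|a_i-a_j\|\}$, so that $d_{ij}^2\le2\ell$. Let $S_{ij}$ be the component containing $i$ when the edge is removed. Its examples are at distance at least $\ell$ from all other examples.

Fix a smooth function $\psi$ supported in the open unit ball, with $\psi(0)=1$, and define
\[
f(a)=1-\prod_{p\in S_{ij}}\big(1-\psi((a-a_p)/\ell)\big).
\]
Then $f$ is $1$ on the examples in $S_{ij}$ and $0$ on the others. Its support has volume $O(\ell^n)$, and its derivatives of order at most $(n+1)/2$ are $O(\ell^{-(n+1)/2})$. The implied constants depend only on $m$. So $\|f\|^2\le c'_m/\ell$ for a constant $c'_m$.

Let $w=Z\nu$, with $\one^T\nu=0$, be a unit vector attaining $\gamma$. Write $\nu(S)=\sum_{p\in S}\nu_p$. The reproducing property gives
\[
|\nu(S_{ij})|=|\langle f,w\rangle|\le\sqrt{c'_m/\ell}\le\sqrt{2c'_m}/d_{ij}.
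\]
We also have $w=\sum\nu(S_{ij})(z_i-z_j)$, summed over the tree edges. Taking the inner product with $w$ yields $1\le m\sqrt{2c'_m}\,\gamma$. \qed

\end{document}
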